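# Self-Verification Prevents Model Collapse: A Short Proof by an Invariant Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu et al. [2025] bound the test error of a model that is retrained for $T$ generations on its own filtered outputs. Their proof follows a coverage coefficient through the generations by tail integration. We give an elementary proof. The mass $q_t$ that generation $t$ places outside the verified set satisfies $q_t\le q_{t-1}^N+d_t$, where $N$ is the number of candidates and $d_t$ is the training error. Once $q_t$ is below $1/2$, small training errors cannot push it back above. This yields the original bound for every $N$ and $T$, and a sharper bound with explicit constants. The printed theorem omits hypotheses that its proof uses. We state them, assume nothing further, and show by example that the theorem is false without them.

## 1 Introduction

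A generative model trained on the outputs of its predecessors can deteriorate from one generation to the next, an effect called *model collapse* [Shumailov et al., 2024]. One remedy is to screen the synthetic data before training on it [Feng et al., 2025]. Fu et al. [2025] let the initial model do the screening. Their main result, Theorem 3, says that the error then stays controlled over arbitrarily many generations, provided that enough candidates are drawn for each input.

Their proof tracks the expected reciprocal of the mass that each model gives to the verified outputs. Advancing this quantity by one generation takes a tail bound, estimates for the root of a transcendental equation, and an explicit integration. These steps become unnecessary if one tracks the mass itself, one input at a time. This paper makes three contributions.

1. **A Short Proof:** We derive the theorem from a one-line recursion, the inequality $1/e+1/8<1/2$, and Markov's inequality. When training error is controlled only on average, one case also needs a geometric series.

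2. **A Sharper Bound:** In the regime where Fu et al. obtain stability as $T\to\infty$, their limiting bound already holds from the second generation on. The transient term disappears.

3. **Precise Hypotheses:** The original proof relies on three conditions that are absent from the theorem's statement. We give a counterexample to the omission of each. We also show that one of them is unnecessary when training error is uniform, and that another can be traded for a wider calibration margin.

## 2 Related Work

Huang et al. [2025] analyze one round of training on best-of-$N$ samples scored by the base model. The coverage coefficient and the single-round framework that Fu et al. [2025] iterate come from that paper. From these two works we keep the separation of a failure into a training error and a batch that misses the verified set, and the use of Markov's inequality on the initial coverage.

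Repeated selection is well understood when training is exact. Applying best-of-$N$ selection $T$ times gives best-of-$N^T$ selection [Sessa et al., 2024, Yang et al., 2024], which is the case $d_t=0$ of our recursion. Ferbach et al. [2024] prove that exact retraining on curated samples concentrates on the outputs of highest reward.

For inexact training, Fu et al. [2026] apply the tail-integral method to self-rewarding models. Closer to our method, Liu et al. [2026] bound expected reward under an external verifier by iterating a scalar map on an invariant interval. Their map acts on an average over inputs and needs an assumption linking that average to individual acceptance rates. The general principle that a restoring step can absorb fresh noise indefinitely goes back to von Neumann [1956]. Our contribution is to show that this principle suffices for the theorem of Fu et al. [2025], of which we know no other proof besides the original.

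## 3 Preliminary

We use the setting of Fu et al. [2025]. A model $\mathcal G(\cdot\mid x)$ is a distribution on a countable output set, and $y^*(x)$ is the true label of input $x$. The symbols $\mathbb P$ and $\mathbb E$ refer to a random input, with the trained models held fixed. Logarithms are natural, and $0\log(1/0)=0$.

**Verified Sets.** The base model $\mathcal G_0$ gives output $y$ the score $\log\mathcal G_0(y\mid x)$. For $r\ge0$, let

$$A_r(x)=\Big\{y:\ \log\mathcal G_0(y\mid x)\ge\max_{y'}\log\mathcal G_0(y'\mid x)-r\Big\}.$$

Fix a margin $\gamma\ge0$. The *verified set* is $A_\gamma(x)$, written $\boldsymbol y_\gamma^+(x)$ by Fu et al.

**Filtering and Retraining.** At generation $t$, draw $N$ independent candidates from $\mathcal G_{t-1}(\cdot\mid x)$. Keep the set of those that score within $\gamma$ of the best candidate. Return one of its members with probability proportional to $\mathcal G_0(\cdot\mid x)$, and let $\mathcal G_t^*(\cdot\mid x)$ be the overall law of the returned output. The model $\mathcal G_t$ is fitted to $n$ such examples by maximum likelihood over a class $\mathcal H$.

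**Unverified Mass and Training Error.** The proof uses two functions of $x$:

$$q_t(x)=1-\mathcal G_t(A_\gamma(x)\mid x),\qquad d_t(x)=D_{\rm TV}\big(\mathcal G_t(\cdot\mid x),\mathcal G_t^*(\cdot\mid x)\big).$$

We also write $p_0=1-q_0$.

## 4 Main Results: Stability from an Invariant Interval

### 4.1 Assumptions and Definitions

**Definition 1** (Error, Confidence and Coverage). Let $y_t^+(x)$ be a most likely output of $\mathcal G_t(\cdot\mid x)$. Set

$$\mathrm{Err}(\mathcal G_T)=\mathbb P[y_T^+\ne y^*],\qquad C_0=\inf_{x,\ 0\le t\le T}\mathcal G_t(y_t^+(x)\mid x),\qquad C_\gamma=\mathbb E[1/p_0].$$

As in the original, $C_0>0$. Since $y_0^+(x)\in A_\gamma(x)$, we always have $p_0\ge C_0$.

**Assumption 1** (Calibration). For a fixed constant $\tau\in(0,1)$,

$$\mathbb P\big[y_T^+\ne y^*\ \big|\ \mathcal G_T(A_\gamma(x)\mid x)\ge1-\tau\big]\le\epsilon(\gamma).$$

**Assumption 2** (Training Accuracy). For some $D\in[0,1]$, at least one of the following holds.

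- **(U)** $d_t(x)\le D$ for all $x$ and all $1\le t\le T$.
- **(M)** $\mathbb E\,d_t\le D$ for all $1\le t\le T$, and $\mathcal G_t(A_\gamma(x)\mid x)\ge C_0$ for all $x$ and all $t<T$.

**Assumption 3** (Selection). If some candidate lies in $A_\gamma(x)$, then so does the returned output.

Assumption 3 is automatic when $A_{2\gamma}=A_\gamma$. This covers $\gamma=0$, the choice in the experiments of Fu et al. It also covers all sufficiently small $\gamma$ when there are finitely many inputs.

**Remark 1. Origin of the Assumptions.** Assumption 1 is that of Fu et al. [2025]. The others come from the proof of their Theorem 3, in their Appendix E.

- Their statement bounds the distance from $\mathcal G_t$ to $\mathcal G_{t-1}$. Their proof instead assumes a bound on the distance to $\mathcal G_t^*$, just before their (21). The input $x$ is left free there and is averaged in their Appendix H. Conditions (U) and (M) cover both readings.
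- The lower bound $\mathcal G_t(A_\gamma\mid x)\ge C_0$ is invoked after their (12). It does not follow from the definition of $C_0$. We do not need it under (U).
- Assumption 3 is asserted just before their (5).

### 4.2 Preventing Collapse through Self-Verification

Bounds (1) and (2) below are the two conclusions of Theorem 3 of Fu et al. [2025], with $D$ standing for their $D_{\rm TV}$.

**Theorem 1** (Error Bound with Self-Verification). *Under Assumptions 1–3, for all $N,T\ge1$,*

$$\mathrm{Err}(\mathcal G_T)\lesssim\epsilon(\gamma)+\frac D\tau+\Big(\frac{\log(1/C_0)}{NC_0}\Big)^T\frac{C_\gamma}N\log\frac1\tau+\Big(\frac1N+\frac{D\log(1/D)}{NC_0}\Big)\log\frac1\tau.\tag{1}$$

*If $N>\frac1{C_0}\log\frac1{C_0}$, then for every $T\ge2$,*

$$\mathrm{Err}(\mathcal G_T)\lesssim\epsilon(\gamma)+\frac D\tau+\frac1N\Big(1+\frac{D\log(1/D)}{C_0}\Big)\log\frac1\tau.\tag{2}$$

*The implied constants depend only on the fixed threshold $\tau$, and can be taken to be $8$ when $\tau\le1/2$ and $T\ge2$. More precisely, if $\tau\le1/2$, $T\ge2$ and $N\ge3\log(1/\tau)$, then*

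$$\mathrm{Err}(\mathcal G_T)\le\epsilon(\gamma)+\frac{6D}\tau+\mathbf 1\{NC_0<1\}\Big(\frac{C_\gamma}N+\frac{5D}{NC_0}\Big).\tag{3}$$

**Remark 2. Comparison with the Original.** Bound (3) lowers the stability threshold from $N>C_0^{-1}\log(1/C_0)$ to $N\ge C_0^{-1}$. Above this threshold it reads $\epsilon(\gamma)+6D/\tau$. Below it, (3) has no explicit dependence on $T$, whereas (1) grows exponentially. The original derivation also restricts $N$ at its equation (27), while ours proves (1) for every $N$.

**Remark 3. Proof Idea for Theorem 1.** Suppose the verified set has mass at least $1/N$. Then a batch misses it with probability at most $1/e$. After a training error of at most $1/8$, it still has mass above $1/2$, so the same reasoning applies again. From then on, a batch misses with probability at most $2^{-N}$. Under (U), the only inputs left out are those with $p_0<1/N$, and they have probability at most $C_\gamma/N$. Appendix B gives the full proof.

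### 4.3 The Role of the Hypotheses

The filter measures its margin from the best *candidate*, whereas $A_\gamma$ is measured from the best *output*. Assumption 3 can therefore fail when $\gamma>0$. The same proof still applies if calibration holds at a wider margin.

**Theorem 2** (Error Bound without the Selection Assumption). *Suppose Assumption 2 holds.*

1. *If Assumption 1 holds at margin $(T+1)\gamma$, then the conclusions of Theorem 1 hold with $\epsilon((T+1)\gamma)$ in place of $\epsilon(\gamma)$.*
2. *If Assumption 1 holds at margin $3\gamma$, (M) holds, $\tau\le1/2$, $T\ge2$ and $N\ge\max\{1/C_0,\,3\log(1/\tau)\}$, then $\mathrm{Err}(\mathcal G_T)\le\epsilon(3\gamma)+6D/\tau$.*

**Proposition 3** (Counterexamples). *Bounds (1) and (2) become false after any one of the following changes:*

- *(a) Assumption 2 is replaced by $D_{\rm TV}(\mathcal G_t(\cdot\mid x),\mathcal G_{t-1}(\cdot\mid x))\asymp D$;*
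- *(b) the lower bound on $\mathcal G_t(A_\gamma\mid x)$ is removed from (M);*
- *(c) Assumption 3 is removed.*

## 5 Application to Transformer-based LLMs

For a language model, $x$ is a prefix and $y$ is the next token. Statistical guarantees control $d_t$ on average, so (M) is the relevant condition. When $NC_0\ge1$, our proof uses only the last two training errors.

**Corollary 4** (Finite-Sample Error Bound). *Suppose that Assumptions 1 and 3 and the lower bound in (M) hold almost surely, with a deterministic $C_0$. Let $\tau\le1/2$ and $N\ge\max\{1/C_0,\,3\log(1/\tau)\}$. Suppose that, for each $t$ and $\delta$, training gives $\mathbb E\,d_t\le\Delta(n,\delta)$ with probability at least $1-\delta$. Then for each $T\ge2$, with probability at least $1-\delta$,*

$$\mathrm{Err}(\mathcal G_T)\le\epsilon(\gamma)+\frac6\tau\,\Delta(n,\delta/2).$$

**Remark 4. Transformers.** For Transformers with bounded parameters that can represent $\mathcal G_t^*$, Fu et al. [2025, eq. (77)] obtain

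$$\Delta(n,\delta)\lesssim\sqrt{\frac{\tilde D\log(1+n\tilde B)+\log(1/\delta)}n},$$

where $\tilde D$ and $\tilde B$ are their capacity and norm parameters. With this estimate, Corollary 4 gives the limiting rate of their Theorem 4 for every $T\ge2$, with no union bound over $T$ generations. We do not reprove the estimate, and none of our proofs uses it.

## 6 Conclusion

Filtering raises the unverified mass to the $N$th power, and training adds at most its own error. The stability theorem for self-verification follows from these two facts. Coverage matters only at the first generation, where it determines which inputs enter the invariant interval.

# Appendix

## A Overview and Limitations

Appendix B proves Theorem 1. Appendix C derives Theorem 2 and Corollary 4 from the same argument. Appendix D proves Proposition 3.

We prove the theorem of Fu et al. under the hypotheses of its original proof. We do not prove its printed wording, which Proposition 3 refutes. Like the original, our result concerns the accuracy of the most likely output and says nothing about diversity.

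## B Proof of Theorem 1: Error Bound with Self-Verification

Write $\ell=\log(1/\tau)$. Steps 1–3 prove (3), so assume in them that $\tau\le1/2$, $T\ge2$ and $N\ge3\ell$. Since $3\log2>2$, we have $N\ge3$ and $2^{-N}\le\tau^2\le\tau/2$.

**Step 1: The Recursion.** By Assumption 3, the returned output misses $A_\gamma(x)$ only if all $N$ candidates do. Passing from $\mathcal G_t^*$ to $\mathcal G_t$ changes the probability of any set by at most $d_t$. Hence, at every input,

$$q_t\le q_{t-1}^N+d_t.\tag{4}$$

Assumption 1, then (4) and Markov's inequality for $d_T$, give

$$\mathrm{Err}(\mathcal G_T)-\epsilon(\gamma)\ \le\ \mathbb P[q_T>\tau]\ \le\ \frac{2D}\tau+\mathbb P\big[q_{T-1}^N>\tau/2\big].\tag{5}$$

As $2^{-N}\le\tau/2$, the last probability is at most $\beta:=\mathbb P[q_{T-1}>1/2]$. It remains to bound $\beta$.

**Step 2: The Invariant Interval.** By (4),

$$q_{t-1}\le1-\frac1N\ \text{ and }\ d_t\le\frac18\quad\Longrightarrow\quad q_t\le\frac1e+\frac18<\frac12\le1-\frac1N.\tag{6}$$

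Suppose (U) holds. We may assume $D\le1/8$, since otherwise $6D/\tau>1$. By (6) and induction, every input with $p_0\ge1/N$ has $q_t<1/2$ for all $1\le t\le T$. Markov's inequality for $1/p_0$ and the bound $p_0\ge C_0$ now give

$$\beta\le\mathbb P[p_0<1/N]\le\mathbf 1\{NC_0<1\}\,\frac{C_\gamma}N.$$

This proves (3) under (U).

**Step 3: Averaged Training Error.** Suppose (M) holds, so that $q_t\le1-C_0$ for $t<T$.

If $NC_0\ge1$, then $q_{T-2}\le1-1/N$ at every input. One application of (6) gives

$$\beta\le\mathbb P[d_{T-1}>1/8]\le8D\le4D/\tau.$$

If $NC_0<1$, put $a=(N-1)C_0$. Then $q_{t-1}^{N-1}\le e^{-a}\le1/(1+a)$. Also $q_0^N\le e^{-Np_0}\le1/(eNp_0)$. Taking expectations in (4) gives

$$\mathbb E\,q_1\le\frac{C_\gamma}{eN}+D,\qquad\mathbb E\,q_t\le\frac{\mathbb E\,q_{t-1}}{1+a}+D.$$

Summing the geometric series,

$$\beta\le2\,\mathbb E\,q_{T-1}\le\frac{2C_\gamma}{eN}+2D\Big(1+\frac1a\Big)\le\frac{C_\gamma}N+\frac{5D}{NC_0}.$$

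The last inequality uses $NC_0<1$ and $a\ge\frac23NC_0$. This proves (3).

**Step 4: Recovering the Original Form.** Let $\rho=\log(1/C_0)/(NC_0)$, and first take $\tau\le1/2$. If $N<3\ell$ or $D>1/e$, then $8(\ell/N+D/\tau)>1$, so (1) and (2) are trivial. Assume therefore that $N\ge3\ell$ and $D\le1/e$.

For $T\ge2$, apply (3). If $NC_0<1$, then $\rho>\log N>1$. So the indicator in (3) is at most $\rho^T$, and it vanishes when $\rho<1$. Since $D\le D\log(1/D)$ and $5\le8\ell$, both (1) and (2) follow with constant $8$.

For $T=1$, inequality (5) still holds. The event $q_0^N>\tau/2$ forces $e^{-Np_0}>\tau^2$, that is, $p_0<2\ell/N$. Its probability is at most $2\ell C_\gamma/N$, and is zero unless $NC_0<2\ell$. In the latter case $C_0<2/3$, so $\rho>\log(3/2)/(2\ell)>1/(5\ell)$. The probability is thus always at most $10\ell^2\rho\,C_\gamma/N$, which gives (1) with constant $\max\{8,10\ell\}$.

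Finally, all the estimates above bound $\mathbb P[q_T>\tau]$ without using Assumption 1. For $\tau>1/2$, use $\mathbb P[q_T>\tau]\le\mathbb P[q_T>1/2]$ and the estimates at threshold $1/2$. This changes the constant by a factor depending only on $\tau$. $\square$

## C Proofs of Theorem 2 and Corollary 4

*Proof of Theorem 2.* If some candidate lies in $A_r(x)$, then every retained candidate lies in $A_{r+\gamma}(x)$. The reasoning behind (4) therefore gives

$$1-\mathcal G_t(A_{r+\gamma}\mid x)\le\big(1-\mathcal G_{t-1}(A_r\mid x)\big)^N+d_t(x).\tag{7}$$

For part 1, set $\tilde q_t=1-\mathcal G_t(A_{(t+1)\gamma}\mid x)$. Then $\tilde q_0=q_0$ and $\tilde q_t\le q_t$, and by (7) the sequence $\tilde q_t$ satisfies (4). Appendix B uses Assumption 3 only to obtain (4), so it applies to $\tilde q_t$ unchanged.

For part 2, Step 1 and the first case of Step 3 involve only generations $T-2$, $T-1$ and $T$. Use the margins $\gamma$, $2\gamma$ and $3\gamma$ at these generations, with (7) in place of (4). $\square$

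*Proof of Corollary 4.* With probability at least $1-\delta$, both $\mathbb E\,d_{T-1}$ and $\mathbb E\,d_T$ are at most $\Delta(n,\delta/2)$. Step 1 and the first case of Step 3 use no other training error. $\square$

## D Proof of Proposition 3: Counterexamples

Take $\tau=1/4$. In each example, half of the inputs have $q_T=0$ and a correct prediction. The other half have $q_T>\tau$ and a wrong prediction. Thus Assumption 1 holds with $\epsilon(\gamma)=0$, while $\mathrm{Err}(\mathcal G_T)=1/2$. It suffices to make the right side of (1) arbitrarily small with $N>C_0^{-1}\log(1/C_0)$.

**(a) Distance between Successive Models.** Let $\gamma=0$, and take two equally likely inputs. At the second, $\mathcal G_0$ is the point mass on the true label. At the first, it gives probability $3/5$ to a wrong label and $2/5$ to the true one. Let $\mathcal H=\{\mathcal G_0\}$. All generations then coincide, so the modified hypothesis holds with $D=0$. Since $C_0=3/5$ and $C_\gamma=4/3$, the right side of (1) tends to $0$ as $N\to\infty$.

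**(b) No Lower Bound on the Verified Mass.** Let $\gamma=0$, let $x$ be uniform on $[0,1]$, and take two labels. Let $\mathcal G_t(\cdot\mid x)$ be the point mass on the wrong label if $x<\min\{tD,1/2\}$, and on the true label otherwise. Filtering preserves point masses, so $\mathbb E\,d_t\le D$. Also $C_0=C_\gamma=1$. The error equals $1/2$ once $T\ge1/(2D)$, while the right side of (1) tends to $0$ as $D\to0$ and $N\to\infty$.

Each $\mathcal G_t$ is a maximum-likelihood fit over $\{\mathcal G_0,\dots,\mathcal G_T\}$ whenever no training input falls in the newly changed interval.

**(c) No Selection Assumption.** Let $\gamma=\log2$ and $M\ge7$, and take two equally likely inputs. At the second, every model is the point mass on the true label. At the first, the outputs are

$$u\ \text{(the true label)},\qquad v_1,\dots,v_M,\qquad w_1,\dots,w_{4M}.$$

The model $\mathcal G_0$ gives them individual probabilities proportional to $4$, $2$ and $1$ respectively. Thus $A_\gamma=\{u,v_1,\dots,v_M\}$.

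To define $\mathcal G_1$, condition $\mathcal G_0$ on $A_\gamma$, and then move the mass $2/(M+2)$ of $u$ evenly onto the $w_j$. For $t\ge2$, let $\mathcal G_t$ be $\mathcal G_0$ conditioned on $y\ne u$.

As $N\to\infty$, a batch contains the whole support of the previous model with probability tending to one. At $t=1$, the retained set is then $A_\gamma$. At $t\ge2$, the best candidate is some $v_i$, so all the $v_i$ and $w_j$ are retained. Hence $d_1\to2/(M+2)$, and $d_t\to0$ uniformly in $t\ge2$.

For large $N$, condition (U) therefore holds with $D=2/M$. So does (M), because $\mathcal G_t(A_\gamma\mid x)\ge1/3$ and $C_0=1/(3M)$. For every $T\ge2$, the first input has $q_T=2/3$ and a wrong prediction. Yet the right side of (1) tends to $8/M$ as $N\to\infty$, and $M$ is arbitrary.

This sequence also occurs with positive probability under maximum likelihood over $\{\mathcal G_0,\mathcal G_1,\mathcal G_2\}$. It suffices that the labels at the first input are all of type $v$ at generation 1, and at least half of type $w$ at each later generation. Indeed, $\mathcal G_1$ gives each $v_i$ the largest probability of the three models, and $\mathcal G_2\ge\mathcal G_0$ away from $u$. The ratio $\mathcal G_2/\mathcal G_1$ exceeds $1/3$ on each $v_i$ and equals $(M+2)/3\ge3$ on each $w_j$. $\square$
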